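# Limits of Envelope Reformulations in Robust Mean-Expectile Portfolio Optimization: Sharp Error Bounds and the Role of the Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** A worst-case expectile is determined by one worst-case expectation constraint. We ask how many such constraints a mean–expectile objective needs when the level is $\tau\in(\frac12,1)$ and both terms have positive weight. We consider reformulations that access the ambiguity set only through $k$ worst-case expectations and never underestimate risk on any ambiguity set. Their integrands and auxiliary variables are unrestricted. For convex ambiguity sets and $k\ge2$, the best error guarantee is exactly
$$\frac1{k-1}\tanh\Big(\frac1{4(k-1)}\ln\frac{\tau}{1-\tau}\Big)$$
times the error of maximizing the two terms separately.

Two constraints are exact on an order-one Wasserstein ball with unrestricted support. In contrast, we construct a two-asset problem with $N\ge4$ samples and rectangular support whose optimal value requires at least $N-2$ constraints. We also show that a maximum of $k$ Rockafellar–Uryasev functionals approximates the premium of the expectile over the mean within the factor $1+1/k$, and no smaller factor.

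*Keywords:* Portfolio optimization; Expectile; Distributionally robust optimization; Wasserstein metric; Lower bounds

## 1. Introduction

Distributionally robust portfolio models are usually made tractable in two steps. The risk is first expressed through worst-case expectations, and each expectation is then dualized. Mohajerin Esfahani and Kuhn (2018) supply the second step for Wasserstein balls. For mean–CVaR models, the representation of Rockafellar and Uryasev (2000) supplies the first step with a single expectation.

Expectiles are defined implicitly and need a different argument. Guo and Xu (2019) treat robust shortfall risks, which include expectiles, through a worst-case expectation constraint. Hu et al. (2024) compute worst-case expectiles over univariate Wasserstein balls. Yadav and Mehra (2026) prove an envelope theorem that expresses the worst-case expectile over an arbitrary ambiguity set through one such constraint. They handle the mean term by a separate endpoint argument. Using the Wasserstein dual for unrestricted support, they obtain parametric linear programs with $O(N)$ constraints.

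A second approach replaces the expectile by CVaR. Bellini et al. (2014) write the expectile as a supremum of a continuum of mean–CVaR functionals. Delbaen (2013) finds its best comonotone bound. Tadese and Drapeau (2020) give a mean–CVaR upper bound that is optimal among mixtures of two CVaRs.

These results leave open whether the envelope theorem extends to the whole mean–expectile objective, perhaps with more constraints or better integrands. We show that no fixed number of constraints suffices, and we determine the unavoidable error.

**Contributions.**

1. We construct a reformulation with $k\ge2$ worst-case expectations and bound its error on every convex ambiguity set (Theorem 1). The constant is optimal among all safe reformulations in the sense of Definition 1 (Theorem 2).
2. We show that adaptive and randomized algorithms need $\Omega(\varepsilon^{-1/2})$ worst-case expectation queries for accuracy $\varepsilon$ on general convex ambiguity sets (Proposition 2).
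3. We give a two-asset Wasserstein problem with rectangular support on which safe reformulations need at least $N-2$ worst-case expectations to be exact (Theorem 3). Mean–CVaR and the pure expectile each need one.
4. We find the optimal approximation of the objective by a maximum of $k$ arbitrary Rockafellar–Uryasev functionals (Theorem 4).

Theorem 2 uses the hiding-set idea of Kaibel and Weltge (2015). Theorem 3 uses a dimension count familiar from the theory of widths (Pinkus, 1985). The rate $k^{-2}$ itself is classical for polygonal approximation of convex curves (Rote, 1992).

Section 2 defines the model. Section 3 gives the optimal reformulation, Section 4 treats bounded support and CVaR surrogates, and Section 5 concludes. All proofs are in Appendix A.

## 2. Model construction

### 2.1. Notation and definitions

The multi-period objective of Yadav and Mehra (2026) separates across periods, so we fix one period. Returns $\xi$ lie in a closed set $\Xi\subseteq\mathbb R^n$. An allocation $x$ in the unit simplex $\mathcal X$ has loss $L=-\xi^\top x$. Unless stated otherwise,
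$$\tau\in(\tfrac12,1),\qquad \lambda\in(0,1),\qquad B=\frac{\tau}{1-\tau},\qquad \kappa=B-1 .$$
For an integrable distribution $F$, let $\mu(F)=\mathbb E_FL$ and
$$g_F(q)=\mathbb E_F\big[L-q+\kappa(L-q)^+\big].$$
This function is affine in $F$ and convex in $q$, with slopes in $[-B,-1]$. Its root is the $\tau$-expectile $e(F)$.

An ambiguity set $\mathcal P$ is a nonempty set of distributions on $\Xi$ with uniformly bounded first moments. The objective and its worst case are
$$J(F)=(1-\lambda)\mu(F)+\lambda e(F),\qquad V(\mathcal P)=\sup_{F\in\mathcal P}J(F).$$
For fixed $x$, a return target intersects $\mathcal P$ with a half-space and so preserves convexity. Our examples take the target low enough to be inactive.

For $v\in\mathbb R$ we use the affine functional
$$m_v(F)=\frac{v-(1-\lambda)\mu(F)}{\lambda},\qquad\text{so that}\qquad J(F)=v+\lambda\big(e(F)-m_v(F)\big). \tag{1}$$

### 2.2. Envelope reformulations

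**Definition 1 (Safe $k$-envelope reformulation).** A $k$-envelope reformulation specifies, for each allocation, a set $Z$, a cost $c:Z\to\mathbb R$ and real measurable integrands $h_1(z,\cdot),\dots,h_k(z,\cdot)$ on $\Xi$. Its value is
$$U(\mathcal P)=\inf\Big\{c(z):\ z\in Z,\ \ \sup_{F\in\mathcal P}\mathbb E_Fh_j(z,\xi)\le0,\ \ j=1,\dots,k\Big\}.$$
It is *safe* if $U\ge V$ on every ambiguity set. Equivalently, for every $z$ and every integrable $F$ on $\Xi$,
$$\mathbb E_Fh_j(z,\xi)\le0\ \text{ for all }j\quad\Longrightarrow\quad J(F)\le c(z). \tag{2}$$

**Remark 1 (Scope).** The variable $z$ may contain thresholds, bilinear multipliers and branch indices. The integrands may be tailored to the sample, the radius and the support. Safety requires only that the $k$ inequalities by themselves imply the risk bound. The envelope theorem for the pure expectile and the Rockafellar–Uryasev formula for mean–CVaR both have this form, with $k=1$.

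### 2.3. The splitting gap

Bounding the mean and the expectile separately gives a safe reformulation with $k=2$. Its error is the *splitting gap*
$$\Gamma(\mathcal P)=(1-\lambda)\sup_{\mathcal P}\mu+\lambda\sup_{\mathcal P}e-V(\mathcal P)\ \ge0 .$$

**Proposition 1 (Splitting gap of a Wasserstein ball).** Let $\mathcal P$ be the order-one Wasserstein ball of radius $\rho$ around an empirical distribution on $\Xi$, and let $\|\cdot\|_*$ be the dual of the ground norm. Then $\Gamma(\mathcal P)\le(1-\lambda)\rho\|x\|_*$. If $\Xi=\mathbb R^n$, then $\Gamma(\mathcal P)=0$.

Thus unrestricted support lets the adversary maximize both terms at once. This is the property behind the endpoint argument of Yadav and Mehra (2026).

## 3. Optimal reformulation and its error

### 3.1. A reformulation with $k$ worst-case expectations

For $k\ge2$, let $U_k(\mathcal P)$ be the value of
$$
\begin{aligned}
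\inf_{v,q,b}\quad& v+\lambda\max_{j<k}\ (q_{j+1}-q_j)\tanh\Big(\frac14\ln\frac{b_j}{b_{j+1}}\Big)\\
\text{s.t.}\quad& g_F(q_j)\le b_j\big(m_v(F)-q_j\big)\qquad\text{for all }F\in\mathcal P,\ j=1,\dots,k,\\
& q_1\le\dots\le q_k,\qquad B=b_1\ge\dots\ge b_k=1 .
\end{aligned}\tag{3}
$$
Each of the $k$ robust constraints is a worst-case expectation of a convex two-piece affine integrand. For fixed $b$, Wasserstein duality therefore gives a linear program, also in $x$, when the support and the ground norm are polyhedral. Define
$$C_k=\frac1{k-1}\tanh\frac{\ln B}{4(k-1)} .$$

**Theorem 1 (Error bound).** For every $k\ge2$, program (3) is a safe $k$-envelope reformulation. Every convex ambiguity set satisfies
$$0\le U_k(\mathcal P)-V(\mathcal P)\le C_k\,\Gamma(\mathcal P).$$

### 3.2. Optimality of the constant

**Theorem 2 (Matching lower bound).** Let $k\ge2$ and $\varepsilon>0$. There is a polytope $\mathcal P$ of distributions on four loss values, with $\Gamma(\mathcal P)>0$, on which every safe $k$-envelope reformulation satisfies
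$$U(\mathcal P)-V(\mathcal P)\ge(C_k-\varepsilon)\,\Gamma(\mathcal P).$$

The optimal constant does not depend on $\lambda$. At $\tau=0.95$ it takes the following values.

| $k$ | 2 | 3 | 5 | 9 | 10 |
|---|---|---|---|---|---|
| $C_k$ | 0.627 | 0.176 | 0.0455 | 0.0115 | 0.0091 |

At this level, ten worst-case expectations are necessary and sufficient to guarantee an error of one percent of the splitting gap. Choosing the integrands sequentially does not improve the rate.

**Proposition 2 (Query lower bound).** There are four loss values and a constant $c_0>0$, depending only on $\tau$ and $\lambda$, with the following property. Suppose an algorithm accesses a polytope $\mathcal P$ of distributions on these values only through queries $h\mapsto\sup_{\mathcal P}\mathbb E_Fh$. Suppose that, for every such polytope, it returns $V(\mathcal P)$ within $\varepsilon$ with probability at least $2/3$. Then, for all small $\varepsilon$, it needs at least $c_0\varepsilon^{-1/2}$ queries in the worst case.

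On the same sets, the worst-case mean needs one query. The worst-case expectile needs $O(\log(1/\varepsilon))$ queries, by bisection in the envelope theorem.

## 4. Structural limits

### 4.1. The role of the support

The obstruction also occurs on Wasserstein balls, and it survives optimization over the allocation. In this subsection we write $U(x)$ and $V(x)$ for the values on a fixed ball.

**Theorem 3 (Two assets with rectangular support).** Let $N\ge4$ and $\rho>0$. There are a rectangle $\Xi\subset\mathbb R^2$ and $N$ samples in $\Xi$ such that, on the order-one Wasserstein ball of radius $\rho$ with the $\ell_1$ ground metric, every safe $k$-envelope reformulation has the following properties.

(i) If $k\le N-3$, then $\inf_{\mathcal X}U>\inf_{\mathcal X}V$.

(ii) If $4k+5\le N$, then
$$\inf_{\mathcal X}U-\inf_{\mathcal X}V\ \ge\ \frac{\lambda(1-\lambda)^2}{576}\Big(\frac{2\tau-1}{\tau}\Big)^2\frac{\rho}{(k+1)^2}.$$

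By Theorem 1 and Proposition 1, program (3) has error at most $(1-\lambda)\rho\ln B/(4(k-1)^2)$ on this problem. The order $\rho/k^2$ in (ii) is therefore optimal for fixed $\tau,\lambda$ and $k\ge2$.

**Remark 2 (Formulation size).** Standard Wasserstein duality creates $N$ epigraph variables for each worst-case expectation. An exact formulation obtained in this way has at least $N(N-2)$ of them here, against $O(N)$ for unrestricted support. At the optimal allocation of the example, the worst case is attained at $N-1$ different values of the mean loss, all below its maximum.

### 4.2. Rockafellar–Uryasev surrogates

A Rockafellar–Uryasev functional has the form $R(F)=\inf_z\mathbb E_Fh(z,L)$, with arbitrary $z$ and $h$. Every such functional is concave under mixtures of distributions. We write $J_\lambda$ to display the trade-off weight.

**Theorem 4 (Optimal surrogate).** Let $k\ge1$ and $0<\lambda'\le\lambda\le1$. Mixture-concave functionals $R_1,\dots,R_k$ satisfying
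$$J_{\lambda'}(F)\le\max_{j\le k}R_j(F)\le J_\lambda(F) \tag{4}$$
for all finitely supported loss distributions exist if and only if $\lambda/\lambda'\ge1+1/k$. In that case, mean–CVaR functionals satisfy (4) for all integrable losses.

Since $J_\lambda=\mu+\lambda(e-\mu)$, the best factor for the premium $e-\mu$ is $1+1/k$ at every level $\tau$. For $k=1$, sufficiency is known from Bellini et al. (2014) and Tadese and Drapeau (2020). Necessity strengthens the non-representability lemma of Yadav and Mehra (2026), which excludes exact representation by one mixture of CVaRs.

## 5. Conclusions

The envelope theorem has no exact analogue with a fixed number of constraints for the mean–expectile objective on general convex ambiguity sets. Program (3) is its best replacement, with error constant $C_k$. Rectangular support in two assets already forces the number of constraints in an exact reformulation to grow linearly with the sample size.

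The lower bounds concern safe envelope reformulations, expectation queries and concave surrogates. They do not cover arbitrary linear programs. The constant in Theorem 3 is not claimed to be sharp, and we have not studied the cost of optimizing the slopes $b_j$ in (3).

## Appendix A. Proofs

### A.1. Proofs of results in Section 2

#### A.1.1. Proof of Proposition 1

Let $\hat F$ be the center. Lipschitz continuity gives, for all $F\in\mathcal P$,
$$\mu(F)\le\mu(\hat F)+\rho\|x\|_*,\qquad g_F\le g_{\hat F}+B\rho\|x\|_* . \tag{A.1}$$
In a transport plan from $\hat F$ to $F$, cancel every move that lowers the loss. The resulting $F'\in\mathcal P$ has $e(F')\ge e(F)$ and $\mu(F')\ge\mu(\hat F)$. Hence $V\ge(1-\lambda)\mu(\hat F)+\lambda\sup e$, and the first claim follows from (A.1).

If $\Xi=\mathbb R^n$, move mass $\varepsilon$ from one sample a distance $\rho/\varepsilon$ in a direction of steepest loss. This attains the first bound in (A.1) and approaches the second pointwise as $\varepsilon\downarrow0$. All slopes are at most $-1$, so the roots converge as well. Both suprema are approached together, and $\Gamma=0$. ∎

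### A.2. Proofs of results in Section 3

#### A.2.1. Proof of Theorem 1

*(i) Safety.* Let $F$ satisfy the constraints of (3), and write $e=e(F)$ and $m=m_v(F)$. If $e\le q_1$, then $B(e-q_1)\le g_F(q_1)\le B(m-q_1)$. If $e\ge q_k$, then $e-q_k\le g_F(q_k)\le m-q_k$. In both cases $e\le m$, so $J(F)\le v$.

Otherwise $e=q_j+ud$ for some $j$, with $d=q_{j+1}-q_j>0$ and $u\in[0,1]$. Put $r^2=b_j/b_{j+1}$. Convexity of $g_F$ gives
$$0=g_F(e)\le(1-u)b_j(m-q_j)+ub_{j+1}(m-q_j-d).$$
Solving for $m$, we obtain
$$e-m\le d\,\frac{(r^2-1)u(1-u)}{u+(1-u)r^2}\le d\,\frac{r-1}{r+1}.$$
The last step holds because $u+(1-u)r^2-(1+r)^2u(1-u)=(u-(1-u)r)^2$. Since $(r-1)/(r+1)=\tanh(\frac14\ln r^2)$, identity (1) yields (2).

*(ii) A monotone path of valid constraints.* Let $\mathcal P$ be convex, and take $v=V(\mathcal P)$ and $m=m_v$. By (1),
$$g_F(m(F))\le0\qquad(F\in\mathcal P). \tag{A.2}$$
Call a pair $(q,b)$ *valid* if $g_F(q)\le b(m(F)-q)$ on $\mathcal P$. With $\sup\emptyset=-\infty$, define
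$$b(q)=\max\Big\{1,\ \sup_{F\in\mathcal P:\ m(F)>q}\frac{g_F(q)}{m(F)-q}\Big\}.$$
The slope bound and (A.2) give $b(q)\le B$. For $q'<q<m(F)$, convexity and (A.2) give
$$\frac{g_F(q)}{m(F)-q}\le\frac{g_F(q')}{m(F)-q'},$$
so $b(\cdot)$ is non-increasing.

We claim that $(q,b(q))$ is valid. Distributions with $m\ge q$ satisfy the constraint by definition or by (A.2). Let $G\in\mathcal P$ have $m(G)<q$. The slope bound gives $-g_G(q)/(q-m(G))\ge1$. If $F\in\mathcal P$ has $m(F)>q$, apply (A.2) to the mixture of $F$ and $G$ with $m=q$. This gives
$$\frac{g_F(q)}{m(F)-q}\le\frac{-g_G(q)}{q-m(G)} .$$
The right-hand side is therefore at least $b(q)$, which proves the claim.

Let $q_-=\inf_{\mathcal P}m$ and $q_+=\sup_{\mathcal P}e$, so that $\lambda(q_+-q_-)=\Gamma$. The pair $(q_-,B)$ is valid by (A.2). Also $b(q_+)=1$, because $g_F(q_+)\le0$ on $\mathcal P$. The valid pairs form a closed set whose vertical sections are intervals. Filling the jumps of $b(\cdot)$ and adding a vertical segment at $q_-$ thus gives a continuous monotone path of valid pairs from $(q_-,B)$ to $(q_+,1)$.

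*(iii) Placement of the knots.* If $\Gamma=0$, the path is vertical and any knots on it give cost $v$. Otherwise put $K=k-1$, $y=\ln B/(4K)$ and $w=2y/\sinh2y$. Along the path,
$$\frac{q-q_-}{q_+-q_-}+w\,\frac{\ln(B/b)}{\ln B}$$
increases continuously from $0$ to $1+w$. Choose the $k$ pairs $(q_j,b_j)$ at equally spaced values of this quantity. For consecutive pairs, set
$$a=K\frac{q_{j+1}-q_j}{q_+-q_-},\qquad a'=K\frac{\ln(b_j/b_{j+1})}{\ln B}.$$
Then $a+wa'=1+w$, and the corresponding penalty in (3) equals $(\Gamma/K)\,a\tanh(a'y)$. It vanishes if $aa'=0$. Otherwise, concavity of $\ln$ and of $\ln\tanh$ gives
$$\ln a+\ln\tanh(a'y)-\ln\tanh y\le(a-1)+w(a'-1)=0 .$$
Every penalty is thus at most $(\Gamma/K)\tanh y=C_k\Gamma$. ∎

#### A.2.2. Two auxiliary lemmas

**Lemma 1 (Four-point coordinates).** Let $M>0$ and $1<b_-<b_+<B$. There are a number $v$ and four loss values with the following property. For each $(m,e,b)\in[-M,M]^2\times[b_-,b_+]$, some distribution $F$ on these values has $m_v(F)=m$ and $g_F(q)=b(e-q)$ for $|q|\le M$.

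*Proof.* Set
$$p=\frac{b-1}{\kappa},\qquad\mu=\frac{v-\lambda m}{1-\lambda},\qquad X=\frac{be-\mu}{\kappa},\qquad Y=\frac{be-B\mu}{\kappa}.$$
Choose $v$ so negative that $X,Y\ge M$ for all triples. Then choose $M'>M$ above all values of $X/p$ and $Y/(1-p)$. Place mass $p$ on $\{M,M'\}$ with $\mathbb EL^+=X$, and mass $1-p$ on $\{-M,-M'\}$ with $\mathbb EL^-=Y$. The mean is $X-Y=\mu$. For $|q|\le M$ we have $g_F(q)=BX-Y-bq=b(e-q)$. ∎

A mixture $\sum w_iF_i$ of such distributions consequently has
$$m=\sum w_im_i,\qquad e=\frac{\sum w_ib_ie_i}{\sum w_ib_i}. \tag{A.3}$$

**Lemma 2 (Pairwise mixtures).** Take finitely many distributions $F_i$ from Lemma 1 with $e_i>m_i$, and weights $\omega_i>0$. For $i<j$, let $G_{ij}=(\omega_iF_i+\omega_jF_j)/(\omega_i+\omega_j)$. If $e\le m$ at every $G_{ij}$, then $e\le m$ on their convex hull.

*Proof.* By (A.3), at the mixture with weights proportional to $y_i\omega_i$, the difference $m-e$ has the sign of
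$$\Big(\sum y_i\omega_ib_i\Big)\Big(\sum y_i\omega_im_i\Big)-\Big(\sum y_i\omega_i\Big)\Big(\sum y_i\omega_ib_ie_i\Big).$$
Write this as $y^\top Hy$ with $H$ symmetric. The hypotheses say that $d_i:=-H_{ii}>0$ and $2H_{ij}\ge d_i+d_j$ for $i\ne j$. Hence, for $y\ge0$,
$$y^\top Hy\ge\sum_id_iy_i\Big(\sum_jy_j-2y_i\Big).$$
A point of the convex hull corresponds to a nonnegative combination $y$ of zero-one vectors with exactly two ones. Thus $2y_i\le\sum_jy_j$ for every $i$, and the right-hand side is nonnegative. ∎

#### A.2.3. Proof of Theorem 2

*(i) Construction.* Put $K=k-1$. Choose $r>1$ and $\bar b$ with $r^{2K}<\bar b<B$. Let $\eta=(r-1)/(r+1)$, let $a>r/(r+1)$, and let $T>K$ be large. Lemma 1 with $M=T+1$ provides $F_0,\dots,F_k$ with $e_i=m_i+\eta$ and the following data.

| index | $m_i$ | $b_i$ | weight $\omega_i$ |
|---|---|---|---|
| $i=0$ | $-T$ | $\bar b$ | $a/T$ |
| $1\le i\le K$ | $i$ | $\bar b\,r^{1-2i}$ | $r^i$ |
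| $i=k$ | $T$ | $\bar b\,r^{-2K}$ | $ar^K/T$ |

By (1), each $F_i$ has $J(F_i)=v+\lambda\eta$. Let $\mathcal P$ be the convex hull of the $G_{ij}$.

*(ii) The value and the splitting gap.* We apply (A.3) to each pair. For $1\le i<j\le K$ and $d=j-i$,
$$(m-e)(G_{ij})=d\,\frac{r^d-1}{r^d+1}-\eta\ge0 . \tag{A.4}$$
At $G_{0k}$ we have $m=T(r^K-1)/(r^K+1)$ and $e=\eta-m$. For $1\le j\le K$, as $T\to\infty$,
$$(m,e)(G_{0j})\to\big(j-ar^{-j},\ j+\eta-ar^{j-1}\big),$$
$$(m,e)(G_{jk})\to\big(j+ar^{K-j},\ j+\eta+ar^{j-K-1}\big).$$
In both limits $m-e\ge a(1-1/r)-\eta>0$. For large $T$, Lemma 2 therefore gives $V(\mathcal P)\le v$.

Every $G_{ij}$ also has $m\ge1-a/r-o(1)$ and $e\le K+\eta+a/r+o(1)$. By (A.3), these bounds extend to $\mathcal P$. As $a\downarrow r/(r+1)$, the quantity $K-1+\eta+2a/r$ tends to $K$. Given any $W>K$, we can thus choose $a$ and then $T$ so that
$$\Gamma=\lambda\Big(\sup_{\mathcal P}e-\inf_{\mathcal P}m\Big)+(v-V)\le\lambda W+(v-V).$$

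*(iii) Counting.* Let $z$ be feasible for $\mathcal P$. No constraint is violated by two of the $F_i$, since their mixture $G_{ij}\in\mathcal P$ would then violate it. There are $k$ constraints and $k+1$ distributions, so some $F_i$ satisfies all of them. By (2), $c(z)\ge v+\lambda\eta$. Since $\eta<W$,
$$U-V\ge\lambda\eta+(v-V)\ge\frac{\eta}{W}\,\Gamma .$$
As $r\uparrow B^{1/(2K)}$ and $W\downarrow K$, the ratio $\eta/W$ tends to $C_k$. Finally, Theorem 1 gives $C_k\Gamma\ge U_k-V\ge\lambda\eta$, so $\Gamma>0$. ∎

#### A.2.4. Proof of Proposition 2

Apply Lemma 1 once, with $M=2$, $b_-=B^{1/3}$ and $b_+=B^{2/3}$. For $K\ge2$, put $r=B^{1/(6K)}$ and $\eta=(r-1)/(r+1)$. For $i=1,\dots,K$ take
$$m_i=i/K,\qquad e_i=(i+\eta)/K,\qquad b_i=B^{2/3}r^{-2i},\qquad\omega_i=r^i .$$
Let $\mathcal P$ be the convex hull of the $G_{ij}$, and let $\mathcal P_i=\operatorname{conv}(\mathcal P\cup\{F_i\})$. The computation (A.4) and Lemma 2 give $V(\mathcal P)\le v$, whereas $V(\mathcal P_i)\ge v+\lambda\eta/K$. Since $\eta$ has order $1/K$, some $K$ of order $\varepsilon^{-1/2}$ makes this difference exceed $2\varepsilon$.

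A query $h$ distinguishes $\mathcal P_i$ from $\mathcal P$ only if $\mathbb E_{F_i}h>\sup_{\mathcal P}\mathbb E_Fh$. This holds for at most one $i$, because every $G_{ij}$ lies in $\mathcal P$. Run an algorithm with at most $Q$ queries on $\mathcal P$. Some index $i$ is distinguished with probability at most $Q/K$, and outside this event the runs on $\mathcal P$ and $\mathcal P_i$ coincide. No answer is correct for both sets, so $Q/K\ge1/3$. ∎

### A.3. Proofs of results in Section 4

#### A.3.1. Proof of Theorem 3

We use the standard dual form of the expectile. For an event $S$ of probability $p$, let $\sigma$ equal $\sigma^+$ on $S$ and $\sigma^-$ elsewhere, where
$$\sigma^+=1-\lambda+\frac{\lambda B}{1+\kappa p},\qquad\sigma^-=1-\lambda+\frac{\lambda}{1+\kappa p}.$$
Then $\mathbb E\sigma=1$. From $0=g_F(e)\ge\mathbb E[(1+\kappa\mathbf 1_S)(L-e)]$ we get
$$J\ge\mathbb E[\sigma L],\qquad\text{with equality for }S=\{L>e\}. \tag{A.5}$$

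*(i) The instance.* Define $x^0=(x_1,x_2)\in\mathcal X$ by $x_2/x_1=1-\lambda\kappa/B$. Then $x_1\ge\frac12$. The ratio $\sigma^-/\sigma^+$ increases in $p$ and equals $x_2/x_1$ at $p=1$, so
$$\sigma^-x_1\le\sigma^+x_2 . \tag{A.6}$$
Put
$$A=(x_1-x_2)\rho,\qquad D=\frac{(1-\lambda)\kappa x_1\rho}{B},\qquad\hat L_i=-\frac{(2i-1)D}{N}-NBD\,\mathbf 1_{\{i=N\}} .$$
The samples are $\hat\xi_i=(0,-\hat L_i/x_2)$. Their losses at $x^0$ are the $\hat L_i$, with mean $\bar L=-(1+B)D$. Let $\Xi_0$ consist of the points
$$\hat\xi_i,\qquad\hat\xi_i-(\rho,0),\qquad\hat\xi_i-(\rho,2N\rho).$$
Let $\Xi\supseteq\Xi_0$ be any rectangle on which $\xi_1\ge-\rho$. The first coordinate will be translated in step (v).

Direct substitution gives
$$(1-\lambda)A=\lambda D,\qquad\bar L+Bx_2\rho=x_1\rho-D,\qquad D+BA=\kappa(x_1\rho-D).$$
Set $v=(1-\lambda)(\bar L+x_2\rho)+\lambda(x_1\rho-D)$. For every $p\in[0,1]$, these identities yield
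$$
\begin{aligned}
&\sigma^-\bar L-\frac{\lambda\kappa Dp^2}{1+\kappa p}+\sigma^+(x_2\rho+Ap)\\
&\qquad=(1-\lambda)(\bar L+x_2\rho)+\lambda\,\frac{\bar L+Bx_2\rho+(D+BA)p}{1+\kappa p}=v .
\end{aligned}\tag{A.7}
$$

*(ii) The bound $V(x^0)\le v$.* Let $F$ lie in the ball. Couple $\xi\sim F$ with a uniform index $I$ so that $d=\|\xi-\hat\xi_I\|_1$ has mean at most $\rho$. Take $S=\{L>e(F)\}$.

We have $L-\hat L_I\le x_1d$. Since the first return falls by at most $\rho$, we also have $L-\hat L_I\le x_2d+A$. Use the first bound off $S$ and the second on $S$. With (A.6), this gives
$$\mathbb E[\sigma(L-\hat L_I)]\le\sigma^+(x_2\rho+Ap).$$
The largest possible value of $\mathbb E[\hat L_I\mathbf 1_S]$ is linear in $p$ between the points $j/N$, and it is at most $-Dp^2$ at those points. Since $-Dp^2$ is concave, the bound holds for all $p$. Hence
$$\mathbb E[\sigma\hat L_I]\le\sigma^-\bar L-\frac{\lambda\kappa Dp^2}{1+\kappa p}.$$
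Adding the two bounds and using (A.5) and (A.7) gives $J(F)\le v$.

*(iii) Distributions that the constraints fail to exclude.* Fix any allocation and any $z$ feasible for the ball. For each integrand $h_l$, apply linear programming duality to transport from the samples to the finite set $\Xi_0$. This gives $\gamma_l\ge0$ and numbers $s_{li}$ with
$$h_l(z,\xi)\le s_{li}+\gamma_l\|\xi-\hat\xi_i\|_1\quad(\xi\in\Xi_0,\ i\le N),\qquad\gamma_l\rho+\frac1N\sum_is_{li}\le0 . \tag{A.8}$$
Let $\delta\in\mathbb R^N$ satisfy $\|\delta\|_\infty\le1/N$ and the $k+2$ equations
$$\sum_i\delta_i=0,\qquad\sum_i\delta_i\hat L_i=0,\qquad\sum_i\delta_is_{li}=0\quad(l\le k). \tag{A.9}$$

Draw $I$ with probabilities $1/N+\delta_i$. Take $j\le N-1$ such that $S=\{I\le j\}$ has probability $p\ge1/(2N)$. Starting from $\hat\xi_I$, lower the first return by $\rho$ on $S$. With conditional probability $(1-p)/(2Np)$ on $S$, also lower the second return by $2N\rho$. Call the resulting distribution $F_{\delta,j}$.

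The expected displacement is $\rho$. By (A.8) and (A.9), $F_{\delta,j}$ satisfies all $k$ constraints. Safety and (A.5) then give
$$c(z)\ge\mathbb E[\sigma L], \tag{A.10}$$
where $L$ is the loss of the fixed allocation.

At $x^0$, the moves add an expected loss $x_2\rho+Ap$, all of it on $S$. Define
$$\Lambda_j(\delta)=\frac1N\sum_{i\le j}(2j-2i+1)\delta_i .$$
Expanding $p^2$ shows that $\mathbb E[\hat L_I\mathbf 1_S]+Dp^2=D\Lambda_j(\delta)+D(\sum_{i\le j}\delta_i)^2$. By (A.7),
$$\mathbb E[\sigma L_{x^0}]\ge v+\frac{\lambda\kappa D}{B}\Lambda_j(\delta)\qquad\text{whenever }\Lambda_j(\delta)\ge0 . \tag{A.11}$$

*(iv) Choice of the perturbation.* Suppose $k\le N-3$. Then (A.9) has a solution with $\|\delta\|_\infty=1/(2N)$, and every $j\le N-1$ is admissible. The forms $\Lambda_1,\dots,\Lambda_{N-1}$ are triangular with nonzero diagonal, so $\max_j|\Lambda_j|$ is a norm on $\{\sum\delta_i=0\}$. After a change of sign if necessary, some $j$ has $\Lambda_j(\delta)\ge\Lambda_*$, where $\Lambda_*\in(0,1]$ depends only on $N$.

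Suppose now that $4k+5\le N$. Let $n_0=\lfloor(N-1)/(4k+4)\rfloor$, so that $n_0\ge N/(8k+8)$. Choose $k+1$ disjoint blocks of $4n_0$ consecutive indices below $N$. On the four quarters of block $l$, set $\delta_i$ equal to
$$a_l/N,\qquad-a_l/N,\qquad-a_l/N,\qquad a_l/N,$$
and set $\delta_i=0$ outside the blocks. Each block annihilates affine functions of $i$, so the first two equations of (A.9) hold. The other $k$ equations have a nonzero solution $a\in\mathbb R^{k+1}$. Scale it so that $\|a\|_\infty=1$ and some $a_l=1$. At the midpoint $j$ of that block, $p=j/N$ and $\Lambda_j(\delta)=2n_0^2/N^2$. We may therefore take $\Lambda_*=1/(32(k+1)^2)$.

In either case put $\Delta=\lambda\kappa D\Lambda_*/B$, and note that $0<\Delta\le\rho$.

*(v) Optimization over the allocation.* The function $\phi(p)=p\sigma^+$ takes values in $[0,1]$ and has derivative at least $1-\lambda$. Let $\phi_0$ be the average of $\phi(1/N)$ and $\phi(1-1/N)$. Translate the first coordinate of the samples and the support by
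$$\theta=(\rho\phi_0-v)/x_2 .$$
Since $\mathbb E\sigma=1$, steps (ii)–(iv) remain valid with $v'=v-\theta x_1$ in place of $v$. Under $F_{\delta,j}$,
$$\mathbb E[-\sigma\xi_1]=\rho\phi(p)-\theta=v'+\rho(\phi(p)-\phi_0).$$

Every allocation has the form $(1-\zeta)x^0+\zeta(1,0)$ with $\zeta\le1$. For any $z$ feasible at this allocation, (A.10) gives
$$c(z)-v'\ge(1-\zeta)\big(\mathbb E[\sigma L_{x^0}]-v'\big)+\zeta\rho(\phi(p)-\phi_0).$$
Take $\delta=0$, and take $j=1$ or $j=N-1$ according to the sign of $\zeta$. Since $N\ge4$, (A.11) yields
$$c(z)-v'\ge(1-\lambda)|\zeta|\rho/4 .$$
Taking instead the perturbation of step (iv) yields
$$c(z)-v'\ge(1-\zeta)\Delta-|\zeta|\rho\ge\Delta-2|\zeta|\rho .$$
Eliminating $|\zeta|$ gives $c(z)-v'\ge(1-\lambda)\Delta/9$.

By step (ii), $\inf_{\mathcal X}V\le v'$. This proves part (i) of the theorem. Part (ii) follows by substituting $D$ and $\Lambda_*$ and using $x_1\ge\frac12$ and $\kappa/B=(2\tau-1)/\tau$. The maximizers mentioned in Remark 2 are $F_{0,1},\dots,F_{0,N-1}$. ∎

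#### A.3.2. Proof of Theorem 4

Write $\pi=e-\mu$. The equation $g_F(e)=0$ gives
$$\pi(F)=\kappa\,\mathbb E(L-e)^+=\frac{\kappa}{B}\,\mathbb E(L-e)^- . \tag{A.12}$$

*(i) Sufficiency.* For $s\in[0,1]$, let $u=1-s+s/B$ and
$$f_F(s)=\inf_q\{q+u\,g_F(q)\}-\mu(F).$$
This function is concave in $s$. It is nonnegative because $y+\kappa y^+\ge y/u$ for all real $y$. Taking $q=e$ shows that $f_F\le\pi$. Equality holds at any $s^*$ for which $-1/u$ is a subgradient of $g_F$ at $e$.

Put $s_j=j/(k+1)$ and $R_j=\mu+\lambda f_F(s_j)$ for $1\le j\le k$. By the Rockafellar–Uryasev formula, with $u$ evaluated at $s_j$,
$$R_j=\mu+\lambda(1-u)(\mathrm{CVaR}_\alpha-\mu),\qquad 1-\alpha=\frac{1-u}{u\kappa}.$$
Let $\bar f=\max_{1\le j\le k}f_F(s_j)$, and choose $0\le j\le k$ with $s^*\in[s_j,s_{j+1}]$. Concavity and nonnegativity give
$$s^*\bar f\ge s_j\pi,\qquad(1-s^*)\bar f\ge(1-s_{j+1})\pi .$$
Adding them gives $k\pi/(k+1)\le\bar f\le\pi$, which implies (4).

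*(ii) Necessity.* Assume (4). Assign to each finitely supported $F$ a color $j$ for which $R_j(F)\ge J_{\lambda'}(F)$. For integers $y<y'$ and $s\in(0,1)$, let $F(y,y',s)$ be the distribution on $\{y,y'\}$ with expectile $y+s(y'-y)$.

Fix $\varepsilon\in(0,1)$ and $k+1$ levels in $(0,1)$ with spacing $(1-\varepsilon)/k$. For each pair $y<y'$, two levels $s>s'$ give distributions of the same color $j$. Label the pair by $(j,s,s')$. There are finitely many labels, so Ramsey's theorem provides $y<y'<y''$ such that $(y,y')$ and $(y',y'')$ have the same label.

Thus $F=F(y,y',s)$ and $F'=F(y',y'',s')$ both have color $j$. Choose $w\in(0,1)$ so that $G=wF+(1-w)F'$ has expectile $y'$. By (A.12),
$$w\pi(F)=s\,\frac{\kappa}{B}\,w\,\mathbb E_F(L-y')^-=s\,\pi(G),$$
$$(1-w)\pi(F')=(1-s')\,\kappa(1-w)\,\mathbb E_{F'}(L-y')^+=(1-s')\,\pi(G).$$
Concavity of $R_j$ now gives
$$\lambda\pi(G)\ge R_j(G)-\mu(G)\ge\lambda'(1+s-s')\,\pi(G).$$
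Since $\pi(G)>0$ and $s-s'\ge(1-\varepsilon)/k$, letting $\varepsilon\downarrow0$ yields $\lambda/\lambda'\ge1+1/k$. ∎
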